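# Short Proofs of Equivariance and Expressivity for Graph Metanetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph metanetwork runs message passing on a graph whose edges carry the weights of another neural network. Lim et al. (2024) showed that these models are equivariant to a general family of function-preserving permutations, and that they can express StatNN, NP-NFN and the forward pass of their input. We give a simpler, self-contained proof of the whole result, based on two observations. First, the forward pass is itself a graph metanetwork, so preservation of the network function is an instance of equivariance. Second, an equivariant linear layer couples two edges only through their types and two incidence bits. Expanding a function of two bits gives four terms, and these are the four arguments of a message-passing edge update. Beyond elementary facts, we use only the Tietze extension theorem and the universal approximation theorem.

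## 1 Introduction

Metanetworks, or metanets, take the parameters of a neural network as input. Reordering hidden neurons changes these parameters without changing the function they define (Hecht-Nielsen, 1990). A good metanet should respect such symmetries and still be able to compute useful quantities.

Lim et al. (2024) establish both properties for Graph Metanetworks (GMNs). Their main result consists of four propositions. Neural DAG automorphisms preserve the network function, and GMNs are equivariant to them. GMNs also express the metanets StatNN (Unterthiner et al., 2020) and NP-NFN (Zhou et al., 2023), as well as the forward pass of any feedforward network.

We prove all four propositions, keeping their numbering. The table shows what is simplified.

| Step | Lim et al. (2024) | This paper |
|---|---|---|
| Function preservation | A separate induction over the DAG | One line from equivariance and the forward pass |
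| NP-NFN | A modified GNN layer, matched against 14 terms, with weights and biases treated separately | The standard GNN layer and one identity in two bits |
| StatNN | The Deep Sets theorem, which rests on Newton's identities and continuity of polynomial roots | Polynomial interpolation and Tietze extension |
| Forward pass | Induction on layer number | The same message passing, checked by tracing an error backwards |

The shorter argument also covers more. It treats complete multichannel NP-NFNs, and it applies unchanged to DWSNets (Navon et al., 2023).

## 2 Metanets and Graph Automorphisms

We recall the setting of Lim et al. (2024) and then state the two results on symmetry.

**Overview of the approach.** Message passing never reads the name of a node, so it commutes with renaming nodes. Evaluating a network is one particular message-passing computation. A renaming that fixes the inputs and outputs therefore cannot change the result.

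### 2.1 Computation graphs

A computation graph is a finite directed acyclic graph (DAG) $(V,E)$ with weights $\theta\in\mathbb R^E$. The edge $(i,j)$ points from $j$ to $i$. Each node is of one of four kinds: input, bias, hidden or output. Given a nonlinearity $\sigma:\mathbb R\to\mathbb R$ and an input $x$, the activations $h_i=h_i^\theta(x)$ are defined by

$$
h_i=\begin{cases}
x_i & i\text{ input},\\
1 & i\text{ bias},\\
\sigma\big(\sum_{(i,j)\in E}\theta_{(i,j)}h_j\big) & i\text{ hidden},\\
\sum_{(i,j)\in E}\theta_{(i,j)}h_j & i\text{ output}.
\end{cases}\tag{1}
$$

The network function $f_\theta(x)$ lists the output activations. Some weights may be constrained to be equal, as in a convolution.

### 2.2 Automorphisms of neural DAGs

A *neural DAG automorphism* is a permutation $\phi$ of $V$ that preserves the edges and the weight-sharing constraints, and fixes every input, bias and output node. It sends the edge $e=(i,j)$ to $\phi(e)=(\phi(i),\phi(j))$, and it acts on weights by $\Phi(\theta)_{\phi(e)}=\theta_e$.

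**Proposition 1.** *If $\phi$ is a neural DAG automorphism of a computation graph, then $f_{\Phi(\theta)}=f_\theta$ for all weights $\theta$ and every nonlinearity $\sigma$.*

**Proposition 2.** *Replacing $\theta$ by $\Phi(\theta)$ permutes the node and edge outputs of any GMN by $\phi$, and leaves its global and pooled outputs unchanged.*

Both are proved in Appendix A.

### 2.3 Metanets as GNNs

A GMN maintains node features $v_i$, edge features $a_e$ and a global feature $u$. Each layer performs the three updates of a graph neural network (GNN) in the style of Battaglia et al. (2018):

$$v_i\leftarrow g_V\Big(v_i,\ \sum_{e=(i,j)}g_M(v_i,v_j,a_e,u),\ u\Big),\tag{2}$$

$$a_e\leftarrow g_E(v_i,v_j,a_e,u)\qquad\text{for }e=(i,j),\tag{3}$$

$$u\leftarrow g_U\Big(\sum_i v_i,\ \sum_e a_e,\ u\Big).\tag{4}$$

We call the functions $g$ the *components*. Any update may be the identity, so we can specify a GMN by listing updates in any order.

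The initial features are those of Lim et al. Each edge holds its weight, and it may have a reversed copy holding the same weight. For a forward pass, input node $i$ also holds $x_i$. In addition, nodes and edges carry *labels* that are invariant under neural DAG automorphisms. We use the following labels:

- for a node, its kind, its layer, and its index if it is an input or output;
- for an edge, its layer, whether it is a weight or a bias, and whether it is a reversed copy.

Our updates keep the labels in separate one-hot coordinates. Choosing among continuous functions according to a label is then a continuous operation.

## 3 Expressive Power of GMNs

As in Lim et al., GMNs *express* a map if some GMN with continuous components computes it exactly. On a fixed graph, GMNs whose components are multilayer perceptrons (MLPs) then approximate the map uniformly on compact sets (Lemma 1).

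**Proposition 3.** *When the input network is an MLP, GMNs express every StatNN and every NP-NFN.*

The proof is in Appendix B.1. In an equivariant linear layer, the influence of an edge $e'$ on an edge $e=(i,j)$ depends only on the tensors they belong to and on the bits $\alpha=[i\in e']$ and $\beta=[j\in e']$. Every function of two bits is a linear combination of $1,\alpha,\beta,\alpha\beta$. Summing over $e'$ turns these into a global sum, a sum at $i$, a sum at $j$, and the value at $e$. These are the arguments $u,v_i,v_j,a_e$ of (3). StatNN needs only the global sum.

**Proposition 4.** *There is a node update, depending only on $\sigma$, with the following property. On any computation graph whose longest path has $\Delta$ edges, $\Delta+1$ repetitions of the update place $h_i^\theta(x)$ at every node $i$. Its components are continuous when $\sigma$ is, so GMNs express the forward pass.*

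The update is equation (1), applied at all nodes at once. See Appendix B.2.

## 4 Related Work

**Metanetworks.** The results reproved here are due to Lim et al. (2024). Navon et al. (2023) had simulated forward passes of MLPs, and Kalogeropoulos et al. (2024) later simulated backward passes too. Dayan et al. (2026a) prove that GMNs, NFNs and DWSNets have equal expressive power by simulating layers explicitly. They credit the simulation of NFNs by GMNs to Lim et al. We are not aware of an earlier simplification of the four propositions.

**Networks as graphs.** The resemblance between a forward pass and message passing underlies both Lim et al. and Kofinas et al. (2024), and our message function is that of Lim et al. Reading (1) as a fixed-point equation is familiar from implicit models (El Ghaoui et al., 2021). Our proof of Proposition 2 is the standard relabeling argument (Maron et al., 2019), which Lim et al. and recent extensions (Dayan et al., 2026b) also use. The saving comes from combining these facts to obtain Proposition 1.

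**Equivariant linear layers.** That coefficients are constant on orbits is the parameter-sharing principle of Ravanbakhsh et al. (2017). Maron et al. (2019) describe such orbits by equality patterns, and Hartford et al. (2018) obtain the four-term layer for a single matrix. Layers on weight spaces have been classified block by block (Navon et al., 2023; Zhou et al., 2023), by a general basis construction (Zhou et al., 2024), and through irreducible representations (Sverdlov et al., 2025). Lemma 2 is a form of these known descriptions. Phrasing it through incidence of edges removes the case distinctions and matches it to update (3).

**Symmetric functions.** Lemma 3 is a version of the sum decomposition of Zaheer et al. (2017) and Wagstaff et al. (2019), and the use of power sums is theirs. Factoring a continuous function through an injective moment map is also standard (see Amir et al., 2023). We allow twice as many powers as necessary, which lets interpolation replace Newton's identities.

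## 5 Conclusion

The guarantees for GMNs need less machinery than their original proofs use. Function preservation is equivariance of one particular GMN. The NP-NFN layer fits into an edge update because an edge has only two endpoints.

**Limitations.** As in Lim et al., Propositions 1 and 4 concern computation graphs, and we do not address their conjectured extension to parameter graphs. We give no bound on the size of the approximating MLPs.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- P. Battaglia et al. Relational inductive biases, deep learning, and graph networks. arXiv:1806.01261, 2018.
- A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026a.
- A. Dayan, Y. Eitan, H. Maron. CrossGMN: Graph metanetworks for cross-architecture weight-space transformations. arXiv:2610.01649, 2026b.
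- L. El Ghaoui, F. Gu, B. Travacca, A. Askari, A. Tsai. Implicit deep learning. SIAM J. Math. Data Sci., 2021.
- J. Hartford, D. Graham, K. Leyton-Brown, S. Ravanbakhsh. Deep models of interactions across sets. ICML, 2018.
- R. Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. Advanced Neural Computers, 1990.
- I. Kalogeropoulos, G. Bouritsas, Y. Panagakis. Scale equivariant graph metanetworks. NeurIPS, 2024.
- M. Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. ICLR, 2024.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- D. Lim, H. Maron, M. T. Law, J. Lorraine, J. Lucas. Graph metanetworks for processing diverse neural architectures. ICLR, 2024. arXiv:2312.04501.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.
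- A. Navon et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.
- S. Ravanbakhsh, J. Schneider, B. Póczos. Equivariance through parameter-sharing. ICML, 2017.
- Y. Sverdlov, I. Springer, N. Dym. Revisiting multi-permutation equivariance through the lens of irreducible representations. ICLR, 2025.
- T. Unterthiner et al. Predicting neural network accuracy from weights. arXiv:2002.11448, 2020.
- E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML, 2019.
- M. Zaheer et al. Deep sets. NeurIPS, 2017.
- A. Zhou et al. Permutation equivariant neural functionals. NeurIPS, 2023.
- A. Zhou, C. Finn, J. Harrison. Universal neural functionals. arXiv:2402.05232, 2024.

## A Theory: Equivariance and Automorphisms

In this appendix the components may be arbitrary functions.

### A.1 GMNs Are Equivariant

*Proof of Proposition 2.* Given features $X=(v,a,u)$, let $\phi X$ place $v_i$ at $\phi(i)$, place $a_e$ at $\phi(e)$, and keep $u$.

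The map $\phi$ carries the endpoints of $e$ to those of $\phi(e)$. It also carries the edges entering $i$ bijectively to the edges entering $\phi(i)$. So updates (2) and (3) receive the same arguments at $\phi(i)$ and $\phi(e)$ in $\phi X$ as they do at $i$ and $e$ in $X$. The sums in (4), and in any final pooling, are only reordered. Hence every GMN $M$ satisfies $M(\phi X)=\phi M(X)$.

Let $X(\theta,x)$ be the initial features, omitting $x$ if no input is supplied. The labels are invariant and the input nodes are fixed, so $X(\Phi(\theta),x)=\phi X(\theta,x)$. Therefore

$$M\big(X(\Phi(\theta),x)\big)=\phi\,M\big(X(\theta,x)\big).\tag{5}$$

This is the claim. ∎

The same proof applies to multigraphs, such as the parameter graphs of Lim et al. There an automorphism includes a permutation of the edges that is compatible with endpoints.

### A.2 Automorphisms Preserve the Function

*Proof of Proposition 1.* Let $M$ be the GMN of Proposition 4, whose proof does not involve automorphisms. For this $M$, equation (5) reads $h^{\Phi(\theta)}_{\phi(i)}(x)=h_i^\theta(x)$, and $\phi(i)=i$ at every output node. ∎

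## B Theory: Expressive Power

**From exact computation to approximation.** We use the following form of universal approximation (Leshno et al., 1993). MLPs with a fixed continuous nonpolynomial activation approximate every continuous map between Euclidean spaces uniformly on compact sets.

**Lemma 1.** *On a fixed graph, a GMN $M$ with continuous components is the limit, uniformly on compact sets, of GMNs with MLP components.*

*Proof.* Form $M_n$ by replacing each component $g$ with an MLP $g_n$ that is within $1/n$ of $g$ on the ball of radius $n$. Then $y_n\to y$ implies $g_n(y_n)\to g(y)$. This property passes to finite sums, concatenations and compositions, so $X_n\to X$ implies $M_n(X_n)\to M(X)$.

If convergence were not uniform on some compact set, a subsequence would satisfy $X_n\to X$ and $\|M_n(X_n)-M(X_n)\|\ge\varepsilon>0$. But both terms tend to $M(X)$. ∎

### B.1 Proof: Simulating NP-NFN and StatNN

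Consider the graph of an MLP with $L$ layers. Divide its nodes into *classes*: each layer of neurons is a class, and each bias node is a class by itself. The *type* of an edge is the weight matrix or bias vector it belongs to, so there are $2L$ types. The endpoints of an edge lie in two different classes, which are determined by its type.

For edge data $z=(z_e)_{e\in E}$ with $z_e\in\mathbb R^c$, let $\hat z_e\in(\mathbb R^c)^{2L}$ have $z_e$ in the block for the type of $e$ and zeros elsewhere. Write $i\in e$ when $i$ is an endpoint of $e$, and set

$$U=\sum_{e\in E}\hat z_e,\qquad S_i=\sum_{e\in E:\ i\in e}\hat z_e .$$

Here $E$ does not include reversed copies.

#### B.1.1 NP-NFN

Let $\Gamma$ be the group of node permutations that preserve every class. It acts on edge data by $(\gamma z)_{\gamma e}=z_e$.

An NP-NFN starts from $z=\theta$ and alternates $\Gamma$-equivariant affine layers with continuous pointwise maps. It returns either the final edge data or an MLP applied to the final $U$. Its layers are equivariant because they combine entries, row sums, column sums and totals with coefficients that depend only on types. We need no other information about them.

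**Lemma 2.** *Let $H$ be a $\Gamma$-equivariant affine map on edge data, with any numbers of input and output channels. There are vectors $\kappa_s$ and matrices $A_s,B_s,C_s,D_s$ such that, for every edge $e=(i,j)$ of type $s$,*

$$H(z)_e=\kappa_s+A_sU+B_sS_i+C_sS_j+D_sz_e.\tag{6}$$

*Proof.* Write $H(z)_e=\kappa(e)+\sum_{e'}K(e,e')z_{e'}$. Equivariance says that $\kappa$ and $K$ are constant on $\Gamma$-orbits.

For a pair $(e,e')$ with $e=(i,j)$, record the two types $s,t$ and the bits $\alpha=[i\in e']$ and $\beta=[j\in e']$. Each class contains at most one endpoint of $e$ and at most one of $e'$. The types say which of these exist, and the bits say whether they coincide. Two pairs with the same record can therefore be matched by a permutation of each class, so they lie in the same orbit.

Thus $\kappa(e)$ depends only on $s$, and $K(e,e')$ depends only on $(s,t,\alpha,\beta)$. Assign the value zero to records that do not occur. Since $1,\alpha,\beta,\alpha\beta$ span the functions on $\{0,1\}^2$, we can write

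$$K(e,e')=A_{st}+\alpha B_{st}+\beta C_{st}+\alpha\beta D_{st}.$$

Multiply by $z_{e'}$ and sum over $e'$, noting that $\alpha\beta=1$ exactly when $e'=e$. This gives (6), with $D_s=D_{ss}$ and with $A_s,B_s,C_s$ the block rows $(A_{st})_t,(B_{st})_t,(C_{st})_t$. ∎

*Proof of Proposition 3 for NP-NFN.* As in Lim et al., include reversed edges. A first edge update stores $\hat z_e$ on both copies of each edge $e$. Each NP-NFN layer then takes three updates.

1. The global update halves the sum over all copies, giving $u=U$.
2. The node update sums over incoming copies. Exactly one copy of each edge at $i$ enters $i$, so $v_i=S_i$.
3. The edge update evaluates (6), applies the pointwise map, and stores the result in block $s$. It obtains $z_e$ by adding the blocks of $\hat z_e$. Its labels give $s$ and say which endpoint is $i$, so both copies get the same value.

The last edge update can return $z_e$ itself. For an invariant output, a last global update applies the MLP to $U$. ∎

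**Remarks.** The construction uses $m+1$ GMN layers for $m$ NP-NFN layers. The optional input and output position encodings of Zhou et al. (2023) are functions of the endpoint labels, so the first edge update can add them.

If a layer is specified by sums with fixed coefficients, adding neurons does not change $K(e,e')$. Any two MLP graphs of depth $L$ lie in a common wider one. Hence one choice of matrices in (6) serves all widths, as in the construction of Lim et al.

For DWSNets, only hidden neurons are permuted. Give each input and output neuron its own class, and let the type of an edge be the pair of classes of its endpoints. The proof is unchanged.

#### B.1.2 StatNN

StatNN applies an MLP to the mean, variance and five percentiles of each weight matrix and bias vector. These statistics are continuous symmetric functions of the entries. Like Lim et al., we allow any such function.

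**Lemma 3.** *Let $N\ge 2n$, and for $w\in\mathbb R^n$ set $p(w)=\sum_{k=1}^n(w_k,w_k^2,\dots,w_k^N)$. Every continuous symmetric $\psi:\mathbb R^n\to\mathbb R^d$ equals $\rho\circ p$ for some continuous $\rho:\mathbb R^N\to\mathbb R^d$.*

*Proof.* If $p(w)=p(w')$, then $\sum_k q(w_k)=\sum_k q(w'_k)$ for every polynomial $q$ of degree at most $N$. The two lists contain at most $2n$ distinct numbers. Choosing $q$ to be $1$ at one of them and $0$ at the others shows that each number occurs equally often in both lists. Hence $\psi(w)=\psi(w')$, and $\psi=\rho\circ p$ for a function $\rho$ on $p(\mathbb R^n)$.

The second coordinate of $p(w)$ is $\|w\|^2$, so any sequence whose images converge has a convergent subsequence. Thus $p$ maps closed sets to closed sets. In particular $p(\mathbb R^n)$ is closed, and so is $\rho^{-1}(F)=p(\psi^{-1}(F))$ for every closed $F$. So $\rho$ is continuous on a closed subset of $\mathbb R^N$. By Tietze's theorem, any such map into $\mathbb R^d$ extends continuously to $\mathbb R^N$. ∎

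*Proof of Proposition 3 for StatNN.* Let $N=2|E|$ and $z_e=(\theta_e,\theta_e^2,\dots,\theta_e^N)$. An edge update stores $\hat z_e$ on each edge, and zero on any reversed copy. The global update then receives $U$, whose block $t$ is $p$ applied to the parameters of type $t$. It applies the map $\rho$ of Lemma 3 to each block, followed by the MLP of StatNN. ∎

### B.2 Proof: Simulating the Forward Pass

*Proof of Proposition 4.* Give each node a number $r_i$, initially $x_i$ at input nodes and $0$ elsewhere. The message along $e=(i,j)$ is $\theta_e r_j$, and reversed copies send zero. Let $y$ be the sum of the messages entering $i$. The update sets $r_i$ to $r_i$, $1$, $\sigma(y)$ or $y$, according as $i$ is an input, bias, hidden or output node. This has the form (2), and its components are continuous if $\sigma$ is.

Call $i$ *wrong at time $t$* if $r_i\ne h_i^\theta(x)$ after $t$ updates. By (1), a node that is wrong at time $t\ge1$ has a predecessor that is wrong at time $t-1$. Tracing back to time $0$ gives a walk with $t$ edges, which in a DAG is a path. So $t\le\Delta$, and no node is wrong at time $\Delta+1$. ∎

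If the nodes without predecessors start at their activations, the path extends backwards by one more edge, and $\Delta$ updates suffice.
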